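# Clusterwise functional linear regression with heteroscedastic symmetric errors: from three groups on, an intercept is nearly as hard to estimate as a whole regression function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a functional linear model with $K$ latent groups. Given the curve and the group, the error is symmetric, and its law may depend on both in an arbitrary measurable way. We assume fully observed curves whose projections have regular densities, group probabilities bounded below, affinely independent slopes, and a uniform bound on one error quantile. Eigenvalues decay like $j^{-a}$ and slope coefficients are $O(j^{-b})$, with $a>1$ and $b>a/2+1$. We show that $K$ can be selected consistently and that, for $K\ge2$, the minimax $L^2$ rate for the slopes is $n^{-(2b-1)/\{K(a+2b-1)+2\}}$. Our main result concerns scalar parameters. For $K\le2$ and bounded error variances, the intercepts are estimable at the rate $n^{-1/2}$. For $K\ge3$, the minimax rate for one intercept is, up to logarithms, the rate for the entire regression function, $n^{-(a+2b-1)/\{K(a+2b-1)+2\}}$. When $K\ge3$ and the covariance is known, plug-in estimation is minimax up to logarithms for every continuous linear functional of a group's coefficients.

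*Keywords:* Heteroscedasticity; Linear functional; Minimax rate; Small divisors; Subgroup analysis

## 1. Introduction

The functional linear model relates a scalar outcome to a random curve through a single slope function. One slope is often too few. In neuroimaging studies, for instance, the association between a white matter profile and a cognitive score may change with an unrecorded stage of disease. The spread and shape of the noise may also change, with the stage and with the profile. This leads to the clusterwise model

$$
Y=\mu^0_Z+\int_{\mathcal T}X(t)\beta^0_Z(t)\,dt+\epsilon,\qquad Z\in\{1,\dots,K\}.\tag{1}
$$

We observe $n$ independent copies of $(X,Y)$. The label $Z$ and the number $K$ are unknown.

For scalar covariates, clusterwise regression goes back to Späth (1979). Hunter and Young (2012) and Ma et al. (2021) left the error density unspecified, and the latter obtained root-$n$ estimators, with errors independent of the covariates within groups. Kitamura and Laage (2018) also used independence restrictions, and explained why a zero conditional mean does not identify the model. Symmetry was used for location mixtures by Bordes et al. (2006), Hunter et al. (2007) and Butucea and Vandekerkhove (2014). In these papers the components share one symmetric law. Butucea et al. (2017) let that shared law vary with the covariate, for two components.

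For a functional covariate and one group, Hall and Horowitz (2007) found the minimax rate $n^{-(2b-1)/(2a+4b)}$ for the slope. Here $a$ and $b$ are the decay exponents of the eigenvalues and of the slope coefficients. Cai and Hall (2006) showed that smooth linear functionals of the slope are root-$n$ estimable. Yao et al. (2011) introduced mixtures of functional regressions with parametric errors.

Li et al. (2021) sought a theory for (1) that requires no model for the errors. They stated that, for any $K$, a $K$-means type M-estimator has the Hall–Horowitz rate for the slopes and the rate $n^{-1/2}$ for the intercepts, and that an information criterion recovers $K$. Their conditions allow a different unimodal error law for each subject, and their simulations include errors whose scale depends on the curve. We do not rely on their theorems. Hard assignment is generally biased when groups overlap (Bryant and Williamson, 1978). Moreover, with one group and normal errors, splitting by the sign of the residual multiplies the limiting squared loss by $1-2/\pi$, a gain that a vanishing penalty cannot offset.

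We ask which rates any method can achieve under unknown heteroscedasticity. The error is taken to be symmetric given $(X,Z)$, the usual condition under which mean, median and Huber regression have the same target. Under Assumptions 1–5 below, we obtain three results.

First, we select $K$ consistently and find the exact minimax rate for the slopes, with no moment condition on the errors. It is the Hall–Horowitz rate for two groups and becomes slower with each further group.

Second, for $K\ge3$, a scalar parameter is essentially no easier than the whole regression function. No estimator of an intercept improves on the global prediction rate by more than a power of $\log n$. A corresponding bound holds for every continuous linear functional, so undersmoothing and debiasing cannot improve the exponent. This remains so for Gaussian curves with known covariance, labels independent of the curves, and unimodal errors within a factor of two of a Student density.

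Third, for $K\le2$ and bounded variances, one Newton step gives root-$n$ intercepts. In this model, therefore, the pair of rates sought by Li et al. (2021) is uniformly attainable exactly when $K\le2$.

Several of our tools have precedents. The estimator is built from pairwise tests, following Le Cam (1973) and Birgé (2006). Its local information lies near thin sets of curves, a feature studied in other models by Khan and Tamer (2010). The reflection series in Lemma 3 resembles the inversion formula of Bordes et al. (2006). The main lower bound compares two priors, as in Lepski et al. (1999), and hides a perturbation in random directions, as in Diakonikolas et al. (2017). It also uses a Neumann series familiar from band-limited signal recovery (Donoho and Stark, 1989).

Section 2 constructs the estimators, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

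## 2. Estimation

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal T)$, and $\Gamma$ for the covariance operator of $X$. We identify $h=(\mu,\beta)$ with the affine function $h(x)=\mu+\langle x,\beta\rangle$, and set $\|h\|_\Gamma^2=\mu^2+\langle\Gamma\beta,\beta\rangle$. The true regression functions are $\theta_k^0=(\mu_k^0,\beta_k^0)$. The procedure uses the constants $a,b,a_0,\tau,R,\kappa,C_0$ of Section 3, but not $K$ or $\Gamma$. Put

$$
s=(a+2b-1)/2,\qquad \bar L=\max(L,2),\qquad m_L=\lceil n^{1/(\bar Ls+1)}\rceil .
$$

Let $p_k(X,\omega)=P(Z=k\mid X)\,E\{\cos(\omega\epsilon)\mid X,Z=k\}$. By symmetry, for any $\omega$ and $y_0$, which may depend on $X$,

$$
E[\sin\{\omega(Y-y_0)\}\mid X]=\sum_{k=1}^Kp_k(X,\omega)\sin[\omega\{\theta^0_k(X)-y_0\}].\tag{2}
$$

If all the values $\theta_k^0(X)$ lie on the lattice $y_0+(\pi/\omega)\mathbb Z$, then (2) vanishes whatever the error laws are. We call this a *resonance*. Two numbers always lie on a lattice, but $K$ numbers do so only if $K-2$ ratios are rational. The estimator compares nearby candidates on the subjects that are close to a resonance.

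1. Split the sample in half. From the first half compute the average $\hat\Gamma$ of $X_i\otimes X_i$. Let $V_m$ be the span of its first $m$ eigenfunctions.

2. A *candidate of order* $L\le1/a_0$ is an unordered $L$-tuple of affine functions with $|\mu_k|\le R$, $\beta_k\in V_{m_L}$, $\|\beta_k\|\le2R$, and $\|\sum v_k\beta_k\|_{\hat\Gamma}\ge\kappa|v|/4$ whenever $\sum v_k=0$. For equal orders, let $\hat\rho(\theta,\theta')$ be $1\wedge\max_k\|\theta_k-\theta'_k\|_{\hat\Gamma}$, minimized over labelings. For unequal orders, let $\hat\rho=1$. For each $L$, retain a maximal $m_L^{-s}$-separated set of candidates.

3. For each pair $\theta,\theta'$ of retained candidates, form the set $A$, score $S$ and threshold $t$ described below. Declare that $\theta'$ beats $\theta$ if $\sum_i1_A(X_i)(S_i-t)>0$, summing over the second half. Otherwise $\theta$ beats $\theta'$.

4. Let $\hat\theta$ minimize $\operatorname{crit}(\theta)=\max\{\hat\rho(\theta,\theta'):\theta'\text{ beats }\theta\}$, with $\max\emptyset=0$. Let $\hat K$ be its order.

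For step 3, let $\xi\in\mathbb R^d$, $1\le d\le2/a_0$, collect the inner products of $X$ with a $\hat\Gamma$-orthonormal system in $V_{m_2}$ whose span contains the slopes of both candidates. The candidates are affine functions of $\xi$. A volume comparison gives $c_0\in(0,1)$, depending only on $a_0$, with the following property.

**(G)** Given at most $1+1/a_0$ hyperplanes in $\mathbb R^d$, every ball $B(0,r)$ contains a ball of radius $c_0r$ at distance at least $c_0r$ from all of them.

Set $\ell=8(\tau+R+1)$, $\Lambda=\{1+4\ell/(\kappa\sqrt{a_0})\}/c_0$ and $\kappa_1=\min(\kappa/8,1/\Lambda)$.

*Distant slopes.* Suppose that some slope of one candidate, say $\beta'_k$, is farther than $\kappa_1$ in $\|\cdot\|_{\hat\Gamma}$ from every slope of the other. Apply (G) with $r=(2\tau+3)/(c_0\kappa_1)$ to obtain a ball $A$ on which $|\theta'_k-\theta_l|\ge2\tau+3$ for all $l$. Take $S=1\{|Y-\theta'_k(X)|\le\tau+1\}$ and $t=a_0/2$.

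*Close slopes.* Otherwise the slopes match one to one within $\kappa_1$, because slopes of the same candidate are more than $2\kappa_1$ apart. Put

$$
\Delta_k=\theta'_k-\theta_k,\qquad \delta=\max_k\|\Delta_k\|_{\hat\Gamma},\qquad D_k=\theta_k-\theta_1 .
$$

Apply (G) with $r=\Lambda$ to the zero sets of $D_2$ and of the nonconstant $\Delta_k$. On the resulting ball $B$, each $\Delta_k$ has a constant sign $\sigma_k$, taken to be $1$ if $\Delta_k=0$. Choose $\xi^*$ with $B(\xi^*,1)\subset B$, and integers $N_k$, such that

$$
D_k(\xi^*)=\ell N_k,\qquad(-1)^{N_k}=\sigma_1\sigma_k .\tag{3}
$$

The proof of Lemma 2 shows that this is possible. With a small constant $\eta>0$, define

$$
A=\{\xi\in B(\xi^*,1):|D_2/N_2-\ell|\le\ell/2,\ \max_k|D_k-N_kD_2/N_2|\le\eta\delta\},
$$

$$
\omega=\pi N_2/D_2(\xi),\qquad S=\sigma_1\sin[\omega\{Y-\theta_1(X)\}],\qquad t=a_0c_0\delta/(24\ell).
$$

For order one, $A$ is a unit ball in $B$ and $\omega=\pi/\ell$.

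When $\hat K\le2$, the estimator can be refined. Compute $\hat\theta$ on two thirds of the sample, and let $P_n$ denote the average over the last third. For $\hat K=1$, let $\Psi(y,z)=y-z$ and let $A'$ be the whole space. For $\hat K=2$, let $A'=\{x:\ell'\le|\hat\theta_2(x)-\hat\theta_1(x)|\le2\ell'\}$ for a large constant $\ell'$, and

$$
\Psi_k(y,z)=\frac{\sin\{2\omega(y-z_1)\}}{4\omega}-(-1)^k\frac{\sin\{\omega(y-z_1)\}}{2\omega},\qquad \omega=\frac{\pi}{z_2-z_1},\quad k=1,2.
$$

Let $m'=\lceil n^{1/(2s)}\rceil$ and $\mathcal V=(\mathbb R\times V_{m'})^{\hat K}$. The refined estimator is $\tilde\theta=\hat\theta+\hat h$, where $\hat h\in\mathcal V$ solves

$$
P_n\Big[1_{A'}\,g(X)^\top\big\{\Psi(Y,\hat\theta(X))+\partial_z\Psi(Y,\hat\theta(X))\hat h(X)\big\}\Big]=0\quad\text{for all }g\in\mathcal V.\tag{4}
$$

We set $\hat h=0$ if this linear system is singular.

## 3. Theoretical results

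Fix $a>1$, $b>a/2+1$ and positive constants $a_0,\tau,R,\kappa,C_0$. Note that $s>a+1/2>3/2$.

**Assumption 1.** $EX=0$, and $\Gamma$ has an orthonormal eigenbasis $(\varphi_j)$ with nonincreasing eigenvalues satisfying $C_0^{-1}j^{-a}\le\lambda_j\le C_0j^{-a}$. For $d\le1+2/a_0$ and any $\Gamma$-orthonormal $e_1,\dots,e_d$, the vector $(\langle X,e_i\rangle)_{i\le d}$ has a density between $C_0^{-1}\exp(-C_0|u|^2)$ and $C_0(1+|u|)^{-d-7}$.

**Assumption 2.** $P(Z=k\mid X)\ge a_0$ for $k=1,\dots,K$.

**Assumption 3.** Given $(X,Z)$, the error is symmetric about zero, and $P(|\epsilon|>\tau\mid X,Z)\le a_0/4$.

**Assumption 4.** $|\mu_k^0|\le R$ and $|\langle\beta^0_k,\varphi_j\rangle|\le Rj^{-b}$ for all $k$ and $j$.

**Assumption 5.** $\|\sum_kv_k\beta^0_k\|_\Gamma\ge\kappa|v|$ whenever $\sum_kv_k=0$.

We take $C_0$ large enough that the density bounds hold for Gaussian curves. No spacing of the eigenvalues is required. Assumption 2 lets membership depend on the curve, and Assumption 3 requires neither moments nor a density. Assumption 5 says that the slopes are affinely independent. For two groups it says only that they are separated.

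Let $\mathcal P_K$ be the class of models (1) with $K$ groups that satisfy these assumptions, and put

$$
r_n=n^{-(b-1/2)/(\bar Ks+1)},\qquad\delta_n=n^{-s/(\bar Ks+1)}.
$$

**Theorem 1.** *Let $\eta$ be small enough. There is a constant $C$ such that, with probability tending to one uniformly over $\mathcal P_K$, we have $\hat K=K$ and, after relabeling,*

$$
\max_k\|\hat\beta_k-\beta_k^0\|\le Cr_n,\qquad\max_k\|\hat\theta_k-\theta_k^0\|_\Gamma\le C\delta_n .
$$

The lower bounds hold in a much smaller class. Fix $K\le1/a_0$ and an operator $\Gamma$ as in Assumption 1. Suppose that some $\theta^\circ$ with finitely many nonzero Fourier coefficients satisfies Assumptions 4 and 5 with $R/2$ and $2\kappa$. This holds whenever $\kappa$ is small enough. Let $f$ be a Student density with any fixed number $\nu\ge3$ of degrees of freedom, scaled so that $\int_{|y|>\tau}f\le a_0/8$. Let $\mathcal G_K\subset\mathcal P_K$ consist of the models in which:

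- $X$ is Gaussian with covariance $\Gamma$;
- $Z$ is uniform and independent of $X$;
- every conditional error density is symmetric, unimodal, and between $f/2$ and $2f$.

**Theorem 2.** *For $K\ge2$, there is $c>0$ such that*

$$
\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{P\in\mathcal G_K}P\Big(\min_k\|\check\beta-\beta_k^0\|\ge cr_n\Big)\ge\frac12 .
$$

The infimum is over all estimators, and the estimator is asked to approximate just one of the slopes. The bound therefore applies to the Hausdorff distance, including its one-sided version in Li et al. (2021). Together, Theorems 1 and 2 show that $r_n$ is the minimax rate.

Next consider a nonzero linear functional $T(h)=\gamma\mu+\langle x_0,\beta\rangle$, with $\gamma\in\mathbb R$ and $x_0\in L^2(\mathcal T)$. Examples are an intercept, a Fourier coefficient, and a group's prediction at a new curve. Define the modulus of continuity

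$$
M_T(\delta)=\sup\{|T(h)|:\|h\|_\Gamma\le\delta,\ |\langle\beta,\varphi_j\rangle|\le Rj^{-b}\text{ for all }j\}.
$$

**Theorem 3.** *Let $K\ge3$.*

*(i) There is $C$, depending only on $K$ and $\nu$, such that for every such $T$,*

$$
\liminf_{n\to\infty}\ \inf_{\check T}\ \sup_{P\in\mathcal G_K}P\Big(\min_k|\check T-T(\theta_k^0)|\ge\frac{M_T(\delta_n)}{(\log n)^{C}}\Big)\ge\frac12 .
$$

*(ii) If $\Gamma$ is known, clip the $j$th Fourier coefficient of each $\hat\beta_k$ to $[-Rj^{-b},Rj^{-b}]$, and call the result $\bar\theta$. On the event in Theorem 1, $\max_k|T(\bar\theta_k)-T(\theta^0_k)|\le C'M_T(\delta_n)$ for all $T$ simultaneously, where $C'$ is a constant.*

For the intercept, $M_T(\delta)=\delta$, and Theorem 1 gives the upper bound without knowledge of $\Gamma$. The minimax rate for one intercept is thus $\delta_n$ up to logarithms, the rate at which all $K$ regression functions can be estimated together.

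In convex models, the difficulty of a linear functional is captured by the hardest pair of hypotheses (Donoho and Liu, 1991). That is not so here. Our tests separate two given candidates once their distance is much larger than $n^{-1/K}$, whereas $\delta_n\asymp(m_K/n)^{1/K}$. The polynomial factor $m_K^{1/K}$ is the price of the unknown high-order coefficients. They blur the location of the resonances, and hence the information about every other parameter.

With two groups every curve is resonant, and the usual behavior returns.

**Theorem 4.** *Let $K\le2$, and restrict $\mathcal P_K$ by $E(\epsilon^2\mid X,Z)\le\bar\sigma^2$. If $\ell'$ is large enough, then, after relabeling, $\max_k|\tilde\mu_k-\mu_k^0|=O_p(n^{-1/2})$ uniformly over this class.*

The errors in $\mathcal G_K$ satisfy this variance bound when the scale of $f$ is small. The change at $K=3$ is therefore not caused by a lack of moments. For example, if $a=2$ and $b=3$, the exponents of $1/n$ are as follows.

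| | $K=2$ | $K=3$ | $K=4$ |
|---|---|---|---|
| Slope, in $L^2$ | $5/16$ | $5/23$ | $1/6$ |
| Intercept | $1/2$ | $7/23$ | $7/30$ |

## 4. Discussion

Conditional symmetry is enough to recover the number of groups and their coefficients at polynomial rates. From three groups on, however, protection against arbitrary heteroscedasticity rules out uniformly valid root-$n$ inference on a group's intercept. Such inference requires further assumptions on the errors.

Our lower bounds use error laws that depend on the group and depend irregularly on the curve. They do not cover a smooth scale model, or errors independent of the curve. The logarithmic gap in Theorem 3 remains open. The estimator uses the constants of the class and searches a net of exponential size, so it establishes the rates without providing a fast algorithm. Adaptation to $(a,b)$ and discretely observed curves are also left for future work.

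## Appendix A. Proofs

Constants $c,C>0$ may change from line to line and do not depend on $n$. Lebesgue measure is denoted by $\operatorname{Leb}$. Assumption 1 implies $E|h(X)|^6\le C\|h\|_\Gamma^6$ for every affine $h$.

### A.1. Principal components

**Lemma 1.** *Let $m\to\infty$ with $m\le2n^{1/(2s)}$, and let $\hat P$ be the $L^2$ projection onto $V_m$. With probability tending to one uniformly over $\mathcal P_K$, we have $\hat\lambda_m\ge\lambda_m/2$, the norms $\|\cdot\|_\Gamma$ and $\|\cdot\|_{\hat\Gamma}$ agree within a factor of two on $\mathbb R\times V_m$, and*

$$
\|\beta_k^0-\hat P\beta^0_k\|\le Cm^{1/2-b},\qquad\|\beta_k^0-\hat P\beta_k^0\|_\Gamma\le Cm^{-s}.
$$

*Proof.* The moment bound gives $\|\hat\Gamma-\Gamma\|_{\rm op}=O_p(n^{-1/2})$ and $E\|(\hat\Gamma-\Gamma)\varphi_j\|^2\le C\lambda_j/n$. Since $s>a$, we have $n^{-1/2}=o(\lambda_m)$. This yields the first two claims, and also $\hat\lambda_{m+1}\le2\lambda_m$.

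Put $Q=I-\hat P$. For $j\le cm$ we have $\hat\lambda_{m+1}\le\lambda_j/2$. The identity $(\lambda_j-\hat\Gamma)Q\varphi_j=-Q(\hat\Gamma-\Gamma)\varphi_j$ then gives $\|Q\varphi_j\|\le2\|(\hat\Gamma-\Gamma)\varphi_j\|/\lambda_j$. Hence

$$
\|Q\beta_k^0\|\le O_p\Big(n^{-1/2}\sum_jj^{a/2-b}\Big)+Cm^{1/2-b}.
$$

The series converges, and $n^{-1/2}=o(m^{1/2-b})$. Finally, $\|Q\beta\|_\Gamma^2\le(\hat\lambda_{m+1}+\|\hat\Gamma-\Gamma\|_{\rm op})\|Q\beta\|^2$. ∎

### A.2. Proof of Theorem 1

Condition on a first half for which Lemma 1 holds with $m=m_2$ and $m=m_K$. Define $\rho$ as $\hat\rho$ was defined, with $\Gamma$ in place of $\hat\Gamma$.

**Lemma 2.** *For small enough $\eta\in(0,1)$, if $\rho(\theta^0,\theta)\le\eta\hat\rho(\theta,\theta')$, then $\theta'$ beats $\theta$ with probability at most $\exp\{-cn\hat\rho(\theta,\theta')^{\bar K}\}$. The same holds with the candidates interchanged.*

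*Proof.* The vector $\xi$ is the image of a vector as in Assumption 1 under a matrix with singular values in $[1/2,2]$. For any set $A$ of positive measure in a fixed ball, and any affine $h$, it follows that

$$
P(\xi\in A)\ge c\operatorname{Leb}(A),\qquad E\{|h(X)|\mid\xi\in A\}\le C\|h\|_\Gamma.\tag{5}
$$

For the second bound, write $h(X)$ as an affine function of $\xi$ plus a multiple of one further $\Gamma$-orthonormal coordinate $U$. All coefficients are at most $C\|h\|_\Gamma$, and the joint density of $(\xi,U)$ is at most $C(1+|U|)^{-8}$.

*Distant slopes.* Suppose that $\theta^0$ is within $\eta$ of one candidate. By (5), with probability at least $1-C\eta$ given $A$, each true regression function is within $1$ of its counterpart at $X$. If that candidate is $\theta'$, Assumptions 2 and 3 give $E(S\mid A)\ge(3a_0/4)(1-C\eta)$. If it is $\theta$, then on the same event $S=1$ forces $|\epsilon|>\tau$, so $E(S\mid A)\le a_0/4+C\eta$. Since $P(A)\ge c$, Hoeffding's inequality bounds both error probabilities by $e^{-cn}$.

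*Close slopes.* Both candidates now have order $K$. We first verify (3). By the affine independence required of candidates, the map $\xi\mapsto(D_2,\dots,D_K)$ sends a ball of radius $c_0\Lambda-1$ onto a set containing a ball of radius $\kappa(c_0\Lambda-1)/4\ge\ell\sqrt K$. Such a ball meets every coset of $2\ell\mathbb Z^{K-1}$. This gives (3), with $N_1=0$ and $|N_k|\le C$. Also $N_2\ne0$, because $D_2$ has no zero on $B$. The argument applies to candidates of any order.

The affine functions $e_k=D_k-N_kD_2/N_2$ vanish at $\xi^*$ and have bounded gradients, and $e_1=e_2=0$. Therefore $P(A)\ge c(\eta\delta)^{\bar K-2}$.

On $B$ we have

$$
(c_0/4)\|\Delta_k\|_{\hat\Gamma}\le|\Delta_k|\le2R+1 .
$$

If $\Lambda|\nabla\Delta_k|\ge\|\Delta_k\|_{\hat\Gamma}/4$, the lower bound follows from the distance to the zero set. Otherwise the intercept of $\Delta_k$ is at least $3\|\Delta_k\|_{\hat\Gamma}/4$ in absolute value, and the bound again follows.

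On $A$ we have $2\pi/(3\ell)\le\omega\le2\pi/\ell$, so $\omega\tau\le\pi/4$ and $\omega|\Delta_k|\le\pi/2$. Hence $p_k(X,\omega)\ge a_0\{\tfrac34\cos(\pi/4)-\tfrac14\}\ge a_0/4$. Since $\omega D_k=\pi N_k+\omega e_k$, equations (2) and (3) give

$$
E(S\mid X)=\sum_k\sigma_kp_k(X,\omega)\sin\{\omega(\theta^0_k-\theta_k+e_k)\}.
$$

If $\theta^0$ is within $\eta\delta$ of $\theta$, then (5) gives $|E(S\mid A)|\le C\eta\delta$. If it is within $\eta\delta$ of $\theta'$, then $E(S\mid A)$ is within $C\eta\delta$ of the conditional mean of

$$
\sum_kp_k\sin(\omega|\Delta_k|)\ge a_0c_0\delta/(12\ell)=2t .
$$

Here $C$ does not depend on $\eta$, so we may choose $\eta$ with $C\eta\delta\le t/2$. The bounded variable $1_A(S-t)$ then has a mean of the correct sign and of size at least $tP(A)/2$. Its variance is at most $CP(A)$. Bernstein's inequality bounds the error probability by $\exp\{-cnt^2P(A)\}\le\exp(-cn\delta^{\bar K})$, and $\delta\ge\hat\rho(\theta,\theta')$. ∎

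Let $m=m_K$. By Lemma 1, $\theta^*=(\mu_k^0,\hat P\beta^0_k)_k$ is a candidate for large $n$. A retained candidate $\theta^\dagger$ within $m^{-s}$ of it satisfies $\rho(\theta^0,\theta^\dagger)\le Cm^{-s}$.

By a volume bound, at most $(2j+3)^{K(m+1)}$ retained candidates have distance less than $1\wedge(j+1)m^{-s}$ from $\theta^\dagger$. There are $e^{o(n)}$ retained candidates in all, and $nm^{-\bar Ks}\ge cm$. For a large fixed integer $M$, Lemma 2 gives

$$
P\{\operatorname{crit}(\theta^\dagger)\ge Mm^{-s}\}\le\sum_{j\ge M}(2j+3)^{K(m+1)}e^{-cj^2m}+e^{o(n)-cn}\to0 .
$$

If $\hat\theta\ne\theta^\dagger$, one of them beats the other. Hence $\hat\rho(\hat\theta,\theta^\dagger)\le\operatorname{crit}(\theta^\dagger)<Mm^{-s}<1$ with probability tending to one. This gives $\hat K=K$ and the bound in $\|\cdot\|_\Gamma$. It also gives $\|\hat\beta_k-\hat P\beta_k^0\|\le C\hat\lambda_m^{-1/2}m^{-s}\le Cm^{1/2-b}$, and Lemma 1 completes the proof. ∎

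### A.3. Moving the centers of a symmetric mixture

Let $q=\nu+1$. For $G\in C^r(\mathbb R)$, define

$$
|G|_{r,p}=\max_{0\le i\le r}\sup_y(1+|y|)^{p+i}|G^{(i)}(y)| .
$$

Then $|f|_{r,q}<\infty$ for every $r$, and

$$
|G(\cdot-z)|_{r,p}\le(1+|z|)^{p+r}|G|_{r,p},\qquad|G(\cdot-z)-G|_{r,p+1}\le|z|(1+|z|)^{p+r+1}|G|_{r+1,p}.\tag{6}
$$

For $y>0$ we have $f(y)\asymp(1+y)^{-q}$ and $-f'(y)\asymp y(1+y)^{-q-2}$. An even function $g$ satisfies $|g'(y)|\le|g|_{2,q}\min\{y,(1+y)^{-q-1}\}$. So there is $c_f>0$ with the following property.

**(U)** If $g$ is even, $\int g=0$ and $|g|_{2,q}\le2c_f$, then $f+g$ is a symmetric unimodal density between $f/2$ and $2f$.

Let $H=\{z\in\mathbb R^K:\sum z_k=0\}$. For $z\in H$, with smallest coordinate $z_-$ and range $D$, define

$$
\operatorname{res}(z)=\inf_{j\ge1}\ j^2\max_k\operatorname{dist}\{j(z_k-z_-),D\mathbb Z\}.
$$

This measures the distance from resonance, and $\operatorname{res}(z)\le D/2$.

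**Lemma 3.** *Let $K\ge3$ and $\operatorname{res}(z)>0$. Suppose that $|G|_{r+4,q+1}<\infty$ and $\int G=\int yG=0$. Then there are even functions $g_k$ with $\int g_k=0$ such that*

$$
\sum_kg_k(y-z_k)=G(y),\qquad|g_k|_{r,q}\le\frac{C(1+|z|)^C}{\operatorname{res}(z)}|G|_{r+4,q+1}.
$$

*The constant depends only on $r,q,K$, and the construction is measurable in $(z,G)$.*

*Proof.* By (6), we may translate, relabel and normalize so that $0=z_1\le z_k\le z_2=D$ and $|G|_{r+4,q+1}=1$. Let $\omega_j=\pi j/D$. The odd part of the periodization $\sum_{i\in\mathbb Z}G(y+2iD)$ is $\sum_j\alpha_j\sin(\omega_jy)$, where integration by parts gives

$$
\alpha_j=D^{-1}\int G(y)\sin(\omega_jy)\,dy,\qquad|\alpha_j|\le CD^{-1}(D/j)^{r+4}.
$$

For each $j$ there is an index $k(j)\ge3$ with $|\sin(\omega_jz_{k(j)})|\ge2\operatorname{res}(z)/(Dj^2)$. Take the least such index. Fix an even smooth $\chi$, supported in $[-2,2]$, with $\sum_i\chi(y+2i)=1$. For $k\ge3$, put

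$$
g_k(y)=\chi(y/D)\sum_{j:k(j)=k}\frac{\alpha_j\cos(\omega_jy)}{\sin(\omega_jz_k)} .
$$

These functions are even and integrate to zero. For $i\le r$, their $i$th derivatives are bounded by $CD^{r+4-i}\sum_jj^{-2}/\operatorname{res}(z)$.

Let $\tilde G=G-\sum_{k\ge3}g_k(\cdot-z_k)$. Then $|\tilde G|_{r,q+1}\le C(1+D)^CD/\operatorname{res}(z)$. The periodization of $g_k(\cdot-z_k)$ has odd part $\sum_{k(j)=k}\alpha_j\sin(\omega_jy)$. Hence the odd function $O(y)=\tilde G(y)-\tilde G(-y)$ has zero periodization, and we may define

$$
U(y)=\sum_{i\ge0}O(y+2iD)=-\sum_{i\ge1}O(y-2iD).
$$

Using the first series for $y\ge0$ and the second for $y<0$ gives $|U|_{r,q}\le C(1+1/D)|\tilde G|_{r,q+1}$. The two series also give $U(2D-y)=U(y)$ and $U(y)-U(-y)=O(y)$.

Thus $g_2=U(\cdot+D)$ and $g_1=\tilde G-U$ are even, complete the decomposition, and obey the stated bound. Finally, $0=\int yG=D\int g_2$, and then $0=\int G=\int g_1$. ∎

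**Lemma 4.** *Let $K\ge3$ and $t>0$.*

*(i) $\operatorname{Leb}\{z\in H:|z|\le r,\ \operatorname{res}(z)<t\}\le Crt^{K-2}$.*

*(ii) The set $\{z\in H:\operatorname{res}(z)<t\}$ is covered by countably many slabs whose widths sum to at most $Ct$.*

*Proof.* Fix the indices of the smallest and largest coordinates. If $\operatorname{res}(z)<t$, there is $j$ such that each of the other $K-2$ coordinates satisfies

$$
|j(z_k-z_-)-iD|<tj^{-2}\quad\text{for some }i\in\{0,\dots,j\}.
$$

Given $D$ and $j$, this confines $z_k-z_-$ to a set of length at most $4tj^{-2}$. Integrating over $D\le2r$ and summing over $j$ proves (i).

Each displayed inequality defines a slab in $H$ of width at most $2tj^{-3}$, since its linear form has a gradient in $H$ of norm at least $j$. There are at most $K^3(j+1)$ such slabs for each $j$. This proves (ii). ∎

### A.4. Hidden perturbations and proof of Theorem 2

Subtract the known function $K^{-1}\sum_k\theta^\circ_k(X)$ from $Y$. The centers of $\theta^\circ$ then form a vector $z=z(X)\in H$. By Assumption 5, it is a nondegenerate Gaussian vector in $H$. Put $F_z(y)=K^{-1}\sum_kf(y-z_k)$, and let $Q$ be the law of $(X,Y)$ with conditional density $F_{z(X)}$.

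Let $m=m_K$. Choose an orthonormal basis $w_1,\dots,w_{K-1}$ of $H$ such that $w_1$ has no zero coordinate. Choose disjoint sets $I_1,\dots,I_{K-1}\subset(m,2Km]$, each of $m$ integers. For $v=(v_1,\dots,v_{K-1})$ with $v_i\in\{\pm m^{-1/2}\}^{I_i}$, set

$$
u_v(x)=\sum_iw_i\sum_{j\in I_i}v_{ij}\lambda_j^{-1/2}\langle x,\varphi_j\rangle,\qquad\theta^v=\theta^\circ+\delta u_v,\qquad\delta=c_1m^{-s}.
$$

The added Fourier coefficients are at most $Cc_1m^{-b}$. So $\theta^v$ satisfies Assumptions 4 and 5 for small $c_1$ and large $n$. For large $n$, $u_v(X)$ is standard Gaussian in $H$ and independent of $z$.

For $z,u\in H$, write $z'=z+\delta u$ and $\Xi=1+|z|+|u|$. The function $G=K(F_z-F_{z'})$ satisfies $\int G=\int yG=0$, and (6) gives $|G|_{11,q+1}\le C\delta\Xi^C$. Fix a large $C_1$, and call $(z,u)$ *good* if $K\ge3$ and $\operatorname{res}(z')\ge C_1\delta\Xi^{C_1}$.

At a good point, Lemma 3 with centers $z'$ gives functions $g_k$ with $|g_k|_{7,q}\le c_f$, and we set $f_k=f+g_k$. Elsewhere we set $f_k=f$. Let $P_{0,v}$ have coefficients $\theta^v$ and error densities $f_k$, evaluated at $(z(X),u_v(X))$. By (U), $P_{0,v}\in\mathcal G_K$. Its conditional density

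$$
p_0(y\mid z,u)=K^{-1}\sum_kf_k(y-z'_k)
$$

equals $F_z(y)$ at every good point.

At the other points, $\int(p_0-F_z)^2/F_z\le C\delta^2\Xi^C$, because $F_z(y)\ge c(1+|z|)^{-q}(1+|y|)^{-q}$. The density of $(z,u)$ is at most $Ce^{-c\Xi^2}$. For $K\ge3$, apply Lemma 4(i) for each fixed $u$ on the shells $i\le\Xi<i+1$. This gives

$$
\chi^2(P_{0,v},Q)\le C\delta^2\sum_{i\ge1}i^Ce^{-ci^2}\delta^{K-2}\le C\delta^K.\tag{7}
$$

For $K=2$, (7) is immediate. The constant does not depend on $c_1$, and $n\delta^K\le c_1^Km$.

We use two standard facts (Tsybakov, 2009, Chapter 2). For $m\ge8$, there are at least $2^{m/8}$ sign vectors of length $m$ with pairwise Hamming distance at least $m/8$. Also, if $M$ laws have Kullback–Leibler divergence at most $\mathcal K$ from a common law, every rule for identifying them has average error at least $1-(\mathcal K+\log2)/\log M$.

Let $v_1$ range over such a packing, with the other $v_i$ fixed. Since $w_1$ has no zero coordinate, $\|\beta^v_k-\beta^{v'}_l\|\ge cm^{1/2-b}$ for $v\ne v'$, all $k,l$ and large $n$. By (7), the divergence of $P_{0,v}^{\otimes n}$ from $Q^{\otimes n}$ is at most $Cc_1^Km$. For small $c_1$, every rule therefore errs with probability at least $1/2$. An estimator within less than half the separation of some true slope would identify $v$. This proves Theorem 2. ∎

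### A.5. Proof of Theorem 3

For (ii), clipping does not increase the error in any Fourier coefficient. So $\bar\theta_k-\theta_k^0$ has $\Gamma$-norm at most $C\delta_n$ and coefficients at most $2Rj^{-b}$. The claim follows from the definition of $M_T$.

For (i), we construct a second family $P_{1,v}$ in which $T$ is shifted. Its difference from $P_{0,v}$ will oscillate rapidly in the hidden variable $u$, and the sample will not locate $v$ well enough to detect the oscillation. Write $N=\log n$, and let $v$ be uniformly distributed.

*Step 1: the shift.* Put $x_j=\langle x_0,\varphi_j\rangle$ and $M=M_T(\delta_n)$. Then $M>0$, and $M\to0$ by dominated convergence. Choose $I=\bigcup I_i$ to consist of the $(K-1)m$ indices in $(m,2Km]$ with the smallest $|x_j|$, and let $x_*=\max_{j\in I}|x_j|$.

Let $M'$ be the modulus restricted to those $h$ whose coefficients vanish on $I$. Taking coefficients $cm^{-b}\operatorname{sign}(x_j)$ on $(m,2Km]\setminus I$ shows that $M'\ge cm^{1-b}x_*$. Hence

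$$
M\le M'+Cm^{1-b}x_*\le CM'.
$$

Choose $h$ in the restricted set with $T(h)\ge cM$. Put $\zeta=N^{-C_*}h$, where $C_*$ is fixed below. The coefficients of $P_{1,v}$ will be $\theta^v+w_1\zeta$. They satisfy Assumptions 4 and 5 for large $n$.

The pair $(z(X),\zeta(X))$ is independent of the scores indexed by $I$. Also, $T(\theta_k^v)-T(\theta^\circ_k)$ has mean zero and standard deviation at most

$$
Cm^{1/2-b}x_*\le Cm^{-1/2}M=o\{T(\zeta)\}.\tag{8}
$$

*Step 2: the error densities.* Let $t_n=\delta_nN^{1-C_*}$ and $\mathcal R=\{x:|z(x)|\le N,\ |\zeta(x)|\le t_n\}$. Then

$$
P(X\notin\mathcal R\text{ or }|u_v(X)|>N)\le Ce^{-cN^2}.\tag{9}
$$

Fix values $(z,\zeta)$ allowed by $\mathcal R$. For $|u|\le N$, the new centers are $z''=z'+\zeta w_1$. Moving the centers while keeping the densities $f_k$ would change $p_0$ by

$$
W_u(y)=K^{-1}\sum_k\{f_k(y-z''_k)-f_k(y-z'_k)\}.
$$

We have $\int W_u=\int yW_u=0$. By (6), $|W_u|_{6,q+1}\le N^{C_2}t_n$ for large $n$, where $C_2$ depends only on $K$ and $q$. For an exponent $C_3$ chosen below, define

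$$
B=\{u\in H:|u|\le N,\ \operatorname{res}(z+\delta u+\zeta w_1)<N^{C_3}t_n\}.
$$

We require $C_*\ge C_3+3$. By Lemma 4(ii), $B$ is covered by slabs of total width at most $CN^{C_3}t_n/\delta\le CN^{-2}$.

Fix a real Schwartz function $\psi$ on $H$ whose Fourier transform equals one on the unit ball. Put $\psi_N(u)=N^{K-1}\psi(Nu)$. The integral of $|\psi_N|$ over any slab of width $w$ is at most $CNw$. For large $n$, therefore,

$$
\sup_u\int_B|\psi_N(u-u')|\,du'\le1/2 .
$$

Consequently the equation $J=1_B(W+\psi_N*J)$, with convolution in $u$, is solved by its Neumann series, and $|J_u|_{6,q+1}\le2N^{C_2}t_n$. Define

$$
D=J-\psi_N*J .
$$

Then $D_u=W_u$ for $u\in B$. For all $u\in H$, we have $\int D_u=\int yD_u=0$ and $|D_u|_{6,q+1}\le CN^{C_2}t_n$.

If $|u|\le N$ and $u\notin B$, apply Lemma 3 with $r=2$ and centers $z''$ to $K(D_u-W_u)$. The resulting functions $g'_k$ satisfy $|g_k'|_{2,q}\le CN^{C+C_2-C_3}$. We choose $C_3$, depending only on $K$ and $q$, so that this tends to zero. At these points we use the error densities $f_k+g'_k$. At all other points, including those outside $\mathcal R$, we keep $f_k$.

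By (U), this defines $P_{1,v}\in\mathcal G_K$. Its conditional density $p_1$ satisfies

$$
p_1-p_0=D_u\qquad\text{on }\mathcal R\cap\{|u|\le N\}.\tag{10}
$$

*Step 3: $P_{1,v}$ is also close to $Q$.* Young's inequality gives

$$
\int|D_u|_{0,q}^2\,du\le C\int|J_u|_{0,q}^2\,du\le CN^{2C_2}t_n^2\operatorname{Leb}(B).
$$

For large $n$, both $|\zeta|$ and $N^{C_3}t_n$ are at most $\delta$. Translating $u$ by $\zeta w_1/\delta$ shows that

$$
\operatorname{Leb}(B)\le\operatorname{Leb}\{u:|u|\le N+1,\ \operatorname{res}(z+\delta u)<\delta\}.
$$

By Lemma 4(i) and Fubini's theorem, the expectation of the right side over $\{|z|\le N\}$ is at most $CN^K\delta^{K-2}$. The region in (10) thus contributes at most $CN^{q+K+2C_2}t_n^2\delta^{K-2}$ to $E\int(p_1-p_0)^2/F_z$.

We now fix $C_*$, depending only on $K$ and $q$, large enough that this is $o(\delta^K)$. Outside the region, $\int(p_1-p_0)^2/F_z$ is bounded by a polynomial in $|z|,|u|,|\zeta|$. By (9) and the Cauchy–Schwarz inequality, that contribution is also $o(\delta^K)$. Together with (7), this gives, for large $n$,

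$$
\max_{i=0,1}\chi^2(P_{i,v},Q)\le C\delta^K,\tag{11}
$$

with $C$ independent of $c_1$.

*Step 4: different directions give nearly orthogonal differences.* Let $e_v(x,y)=1_{\mathcal R}(x)D_{u_v(x)}(y)$, where $D$ is built from $(z(x),\zeta(x))$. By (9) and (10), $e_v$ is within $Ce^{-cN^2}$ of the density of $P_{1,v}-P_{0,v}$ in $L^1(P_X\otimes dy)$. Put

$$
k(v,v')=E\int e_v(X,y)e_{v'}(X,y)(1+|y|)^2\,dy .
$$

We always have $|k(v,v')|\le C$. Call $v$ and $v'$ *aligned* if $|v_i\cdot v'_i|>1/2$ for some $i$.

Suppose that they are not aligned. Given $(z,\zeta,u_{v'})$, the vector $u_v$ is then Gaussian with covariance at least $\frac34$ times the identity. Let $\Phi$ be the centered Gaussian density on $H$ with covariance exactly $\frac34$ times the identity. The conditional mean of $D_{u_v}(y)$ is an average of values of

$$
D*\Phi=J*(\Phi-\psi_N*\Phi).
$$

The Fourier transform of $\Phi-\psi_N*\Phi$ vanishes on the ball of radius $N$. Its derivatives up to order $K$ have $L^1$ norm at most $Ce^{-cN^2}$. Fourier inversion gives $|\Phi-\psi_N*\Phi|(u)\le Ce^{-cN^2}(1+|u|)^{-K}$, which is integrable on $H$. Hence

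$$
|k(v,v')|\le Ce^{-cN^2}\quad\text{if }v,v'\text{ are not aligned}.\tag{12}
$$

*Step 5: replacing one observation at a time.* Let

$$
\mathbb M_i=E_v\big[P_{1,v}^{\otimes i}\otimes P_{0,v}^{\otimes(n-i)}\big],\qquad0\le i\le n .
$$

Let $\mathcal D$ denote all observations except the $i$th. The pair $(v,\mathcal D)$ has the same law in the experiments defining $\mathbb M_{i-1}$ and $\mathbb M_i$. Write $\Pi(dv\mid\mathcal D)$ for the posterior. By the Cauchy–Schwarz inequality,

$$
\|\mathbb M_i-\mathbb M_{i-1}\|_1=E\Big\|\int(P_{1,v}-P_{0,v})\,\Pi(dv\mid\mathcal D)\Big\|_1\le C\{Ek(v,v')\}^{1/2}+Ce^{-cN^2},\tag{13}
$$

where $v$ and $v'$ are conditionally independent posterior draws.

By Bayes' rule, we may take $v$ to be the direction that generated $\mathcal D$, and draw only $v'$ from the posterior. Now change the law of $\mathcal D$ to $Q^{\otimes(n-1)}$, keeping the same rule for drawing $v'$. Under the new law, $v'$ is independent of $v$. Hoeffding's inequality then bounds the probability of alignment by $2Ke^{-m/8}$. By (11), the likelihood ratio has second moment at most $\exp(Cn\delta^K)\le\exp(Cc_1^Km)$. Under the original law, therefore,

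$$
P(v,v'\text{ aligned})\le\{2K\exp(Cc_1^Km-m/8)\}^{1/2}\le Ce^{-cm}
$$

for small $c_1$. Combining this with (12) and (13), and summing over $i$, gives

$$
\|\mathbb M_n-\mathbb M_0\|_1\le Cn\,(e^{-cN^2}+e^{-cm})\to0.\tag{14}
$$

*Step 6: conclusion.* Recall that $T(\zeta)\to0$ and that $w_1$ has no zero coordinate. The sets $\{T(\theta^\circ_k)\}_k$ and $\{T(\theta_k^\circ)+w_{1k}T(\zeta)\}_k$ are therefore at distance at least $cT(\zeta)$ for large $n$. By (8), under either prior the true values $T(\theta_k^0)$ lie within $o_p\{T(\zeta)\}$ of the corresponding set.

Given $\check T$, decide for the set closer to it. By (14), the two error probabilities of this test sum to at least $1-o(1)$. Under one of the priors, then,

$$
\min_k|\check T-T(\theta^0_k)|\ge cT(\zeta)/4\ge c'MN^{-C_*}
$$

with probability at least $1/2-o(1)$. This proves (i) with $C=C_*+1$. ∎

### A.6. Proof of Theorem 4

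Condition on the first two thirds of the sample, on the event where Theorem 1 holds and Lemma 1 holds for $m'$. Put $\Delta=\theta^0-\hat\theta$, and give $\mathcal V$ the product $\Gamma$-norm. By Lemma 1, there is $h^*\in\mathcal V$ with $\|\Delta-h^*\|_\Gamma\le Cn^{-1/2}$ and $\|h^*\|_\Gamma\le C\delta_n$. Here $\delta_n\le C(m'/n)^{1/2}$ and $m'=o(n^{1/3})$.

Let $K=2$. On $A'$, equation (2) gives

$$
E\{\Psi(Y,\hat\theta(X))\mid X\}=J(X)\Delta(X)+O(|\Delta(X)|^2),\qquad J_{kl}=\tfrac12\{p_l(X,2\omega)+(-1)^{k+l}p_l(X,\omega)\}.
$$

The variance bound shows that $J$ is within $C\bar\sigma^2/\ell'^2$ of the diagonal matrix of group probabilities. For large $\ell'$, we therefore have $v^\top Jv\ge a_0|v|^2/2$ for all $v\in\mathbb R^2$.

The conditional mean of $\Psi(Y,z)$ is zero whenever the true centers equal $z$. Differentiating this identity shows that $-\partial_z\Psi$ has conditional mean $J$ when $\Delta(X)=0$. On $A'$, both $\partial_z\Psi$ and its derivative in $y$ are bounded by $C(1+|y-z_1|)$. Hence

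$$
E(-\partial_z\Psi\mid X)=J+O(|\Delta|+|\Delta|^2),\qquad E(|\partial_z\Psi|^2\mid X)\le C(1+|\Delta|^2).
$$

For $K=1$, these statements hold with $J=1$.

Define $\mathcal B(h,g)=E\{1_{A'}g(X)^\top J(X)h(X)\}$, and let $\hat{\mathcal B}$ be its empirical version with $-\partial_z\Psi$ in place of $J$. The form $\mathcal B$ is bounded, and $\mathcal B(h,h)\ge c\|h\|_\Gamma^2$. To see this for $K=2$, use $\Gamma$-orthonormal coordinates for the span of the slopes of $h_k$ and $\hat\theta_2-\hat\theta_1$. In these coordinates $A'$ contains a ball of radius $c$ in a bounded region, where the density is bounded below.

In an orthonormal basis, each entry of $\hat{\mathcal B}$ has variance at most $C/n$. Thus

$$
\|\hat{\mathcal B}-\mathcal B\|=O_p(\delta_n+m'/\sqrt n)=o_p(1).
$$

Similarly, the linear form $\mathbb G(g)=(P_n-E)(1_{A'}g^\top\Psi)$ has norm $O_p\{(m'/n)^{1/2}\}$. So (4) has a unique solution with probability tending to one, and $\|\hat h\|_\Gamma=O_p\{(m'/n)^{1/2}\}$. Rearranging (4) gives

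$$
\mathcal B(\hat h-h^*,g)=\mathbb G(g)+O_p\big(n^{-1/2}+\delta_n^2+m'^{3/2}/n\big)\|g\|_\Gamma=\mathbb G(g)+O_p(n^{-1/2})\|g\|_\Gamma .
$$

Choose $g\in\mathcal V$ such that $\mathcal B(h,g)$ is the intercept of $h_k$ for every $h\in\mathcal V$. Then $\|g\|_\Gamma\le C$, and $g$ does not depend on the last third of the sample. Hence $\mathbb G(g)=O_p(n^{-1/2})$. Since $\tilde\theta-\theta^0=(\hat h-h^*)+(h^*-\Delta)$, the theorem follows. ∎
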